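# Shallow covering LPs with one negative entry per row: Strict feasibility in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider explicitly given linear programs $\min\{c^\top x \mid Ax\ge b,\ x\ge 0\}$ in which $c\ge0$, $b$ is arbitrary, and each row of $A$ has at most one negative entry. We assume that the dependencies from negative to positive entries are acyclic, of depth $d$. Covering with upper bounds on the variables is the case $d=1$. We compute a $(1+\omega)$-approximate solution that violates *no* constraint, using $N\omega^{-3}(d\log (N/\omega))^{O(1)}$ arithmetic operations, where $N$ is the size of the instance. A parallel version takes time $(d\omega^{-1}\log N)^{O(d)}$ on $N$ processors. Neither bound depends on the magnitudes of the entries, and the feasible region may have empty interior. The main tool is a refinement scheme that turns a low-accuracy solver for monotone convex constraints into one with exponentially small violation. We also show that the parallel time cannot be improved to $(\log N)^{o(d)}$ unless every language in P can be decided in space $n^\delta$ for every $\del ta>0$.

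## 1 Introduction

Packing and covering linear programs (LPs) can be approximated much faster than general LPs can be solved. The Lagrangian relaxation methods of Plotkin et al. [3], Luby & Nisan [4], Garg & Könemann [5] and Young [6] have led to algorithms with nearly linear work and polylogarithmic parallel time [7]. These methods need non-negative coefficients. When packing and covering constraints occur together, they also satisfy one of the two kinds only approximately, and this can change the problem completely. For example, $\min\{x_2\mid x_1+x_2\ge1+\delta,\ x_1\le1,\ x\ge0\}$ has optimum $\delta$, but it has a solution of cost zero once a relative violation of $\delta$ is tolerated.

For covering LPs with upper bounds on the variables, Fleischer [2] and Garg & Khandekar [1] computed *strictly feasible* approximate solutions, meaning solutions that violate no constraint. Garg & Khandekar treated the problem as an LP with negative entries, and closed by noting the lack of a general method for such entries. An upper bound is a row with a single negative entry. In this paper we obtain strict feasibility for all shallow systems of rows with at most one negative entry.

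The idea is as follows. Let a convex, non-increasing function $f$ measure the infeasibility of a vector $w$. A low-accuracy solver, applied to the residual instance at $w$, errs by a small fraction of $f(w)$. Adding up residual solutions therefore reduces $f$ geometrically, but each addition may cost as much as the optimum. If we instead *replace* a $\gamma$ fraction of $w$, the cost stays within budget. However, the error is now proportional to $f((1-\gamma)w)$, which can be far larger than $f(w)$. We resolve this by improving a whole sequence of slightly increasing multiples of $w$ with one common step. Each multiple inherits only a fraction of the violation of the preceding one, so the violation of the last multiple is exponentially small.

### 1.1 Our results and previous work

We allow a min-max objective, which includes linear objectives as the case where $P$ has one row:

$$\mathrm{OPT}=\min\{\mathrm{cost}(x)\mid Ax\ge b,\ x\ge0\},\qquad \mathrm{cost}(x)=\max_k\,(Px)_k. \tag{1}$$

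Here $P\ge0$, $b$ is arbitrary, and each row of $A$ has at most one negative entry. There are $m$ variables, and $N\ge2$ is the total number of rows, columns and non-zeros of $A$ and $P$.

Draw an arc from variable $i$ to variable $i'$ if some row has its negative entry at $i$ and a positive entry at $i'$. We assume that this graph is acyclic. The *depth* $d$ is the largest number of variables on a directed path. Examples are:

- covering, and mixed packing and covering, with exact upper bounds $x\le u$ ($d=1$);
- fault-tolerant facility location, with rows $\sum_i x_{ij}\ge r_j$ and $x_{ij}\le y_i\le 1$ ($d=2$);
- partial covering with several quotas, with rows $\sum_{e\in E_t}z_e\ge k_t$, $z_e\le1$ and $z_e\le\sum_{S\ni e}x_S$ ($d=2$);
- covering under precedence constraints $x_i\le x_{i'}$ of height $d$.

We count arithmetic operations and comparisons on reals at unit cost. Parallel bounds refer to a PRAM with these operations.

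**Theorem 1.** *There is a deterministic algorithm that, given an instance of (1) of depth $d$ and $\omega\in(0,1/2]$, either correctly reports infeasibility or returns a strictly feasible $x$ with $\mathrm{cost}(x)\le(1+\omega)\mathrm{OPT}$. It can be implemented*

*(a) with $O\big(N\omega^{-3}(d\log(N/\omega))^9\big)$ operations, or*

*(b) in parallel time $(d\omega^{-1}\log N)^{O(d)}$ on $N$ processors.*

Two negative entries per row are too many, even when no row mixes signs. Write any matrix as $A=A^+-A^-$ with $A^\pm\ge0$. The system $Ax\ge b$, $0\le x\le\mathbf 1$ is feasible exactly when the system $A^+x+A^-\bar x\ge b+A^-\mathbf 1$, $x+\bar x\le\mathbf 1$, $x,\bar x\ge0$ is feasible. So finding any strictly feasible solution would then amount to general LP feasibility.

The exponent in (b) is also necessary, under a complexity assumption. To *estimate within $\rho$* means to output a value in $[\mathrm{OPT},\rho\,\mathrm{OPT}]$, where $\mathrm{OPT}=\infty$ for infeasible instances.

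**Theorem 2.** *Consider instances of (1) with a linear objective, $b\ge0$, and rational entries of $O(\log N)$ bits.*

*(a) Suppose that for each fixed $d$, instances of depth at most $d$ can be estimated within $2$ in space $O((\log N)^{e(d)})$, where $\liminf e(d)/d=0$. Then $\mathrm P\subseteq\mathrm{DSPACE}(n^\delta)$ for every $\delta>0$.*

*(b) Suppose that for some $\delta>0$, instances of depth at most $\log_2N$ can be estimated within $2^{(\log N)^{1-\delta}}$ in polylogarithmic space. Then $\mathrm P\subseteq\mathrm{DSPACE}(\mathrm{polylog}\ n)$.*

Theorem 2 applies to parallel algorithms in our model. In $S$ steps on such inputs, numbers grow to at most $2^{O(S)}\log N$ bits. The computation thus has Boolean depth $(S+\log N)^{O(1)}$ and can be simulated in that much space [20].

Garg & Khandekar [1] solve covering with upper bounds using $O(m\omega^{-2}\log m+\min\{n,\log\log C\})$ calls to a most-violated-constraint oracle. Here $n$ is the number of rows and $C$ is the ratio of the extreme non-zero values of $c_iu_i$. On an explicit instance this takes about $Nm\omega^{-2}$ operations. Their algorithm also handles implicit instances, which ours does not.

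Young [7] solves mixed packing and covering in time $O(N\omega^{-2}\log N)$, and also in polylogarithmic parallel time, but with violated constraints. He treats ordinary facility location as well, where upper bounds are not needed. Pure packing and covering admit a better dependence on $\omega$ [8]. Chekuri & Quanrud [9] give a nearly linear time sequential scheme for the knapsack-cover strengthening of covering with upper bounds. General LPs can now be solved in strongly polynomial time, though with a large exponent (see [10]). To our knowledge, Theorem 1(b) is new even for $d=1$, and Theorem 1(a) is new for $d\ge2$.

We use several earlier ideas. The greatest-element property of these systems is classical [11], and underlies the truncation in [1]. Residual covering constraints go back to Wolsey [13], and our averaging step resembles the Frank–Wolfe method. The low-accuracy solver in Section 4 is an auxiliary tool, which we prove because we know no published source for it. It uses skew-symmetry as in Brown & von Neumann [14], coupled primal and dual increments as in [15, 16], and lazy updates as in [7, 16]. Theorem 2 adapts the search protocol of Feige & Kilian [17] and the arithmetization of [18]. Related hardness results for less restricted LPs appear in [19, 21].

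## 2 The covering LP with one negative entry per row

Scale each row so that its negative entry, if any, is $-1$. Row $j$ then reads

$$x_{h(j)}\le C_jx-b_j,\qquad C_j\ge0 .$$

We call $h(j)$ its *head*. If the row has no head, every quantity indexed by $h(j)$ is taken to be $0$. Let $c_i=\max_kP_{ki}$.

If $c_i=0$ and $i$ is the head of no row, delete $i$ and all rows containing it. Repeating this for $d$ passes leaves no such variable, and does not change the optimum. At the end we restore the deleted variables in reverse order, making each large enough to satisfy its deleted rows.

**Lemma 1.** *We can detect infeasibility, or find a feasible solution of cost zero, or find $\alpha^*>0$ and a feasible $U$ such that*

$$\alpha^*\le \mathrm{OPT}\le m\alpha^*,\qquad \mathrm{cost}(U)\le m^2\,\mathrm{OPT},$$

*and every optimum solution is at most $U$. This takes $O(N(d\log N)^2)$ operations, or parallel time $(d\log N)^{O(1)}$.*

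*Proof.* For $\alpha\ge0$, define recursively

$$x_i(\alpha)=\min\big(\{\alpha/c_i \text{ if } c_i>0\}\cup\{C_jx(\alpha)-b_j: h(j)=i\}\big).$$

These values are finite, continuous and non-decreasing in $\alpha$. Call $\alpha$ *good* if $x(\alpha)$ is feasible. If $x$ is feasible and $c_ix_i\le\alpha$ for all $i$, then $x\le x(\alpha)$ by induction. Hence $x(\alpha)$ is non-negative and satisfies the headless rows, so $\alpha$ is good.

Thus the instance is infeasible if no $\alpha$ is good, and $x(0)$ has cost zero if $0$ is good. Otherwise let $\alpha^*$ be the least good value. Then $\alpha^*\le\mathrm{OPT}\le\mathrm{cost}(x(\alpha^*))\le m\alpha^*$, and $U=x(m\alpha^*)$ has the stated properties.

We find $\alpha^*$ by parametric search [12]. Maintain an interval, initially $(0,\infty)$, whose left end is not good and whose right end is good or infinite. Evaluate the recursion symbolically on this interval, taking minima by balanced tournaments. Each of the $O(d\log N)$ rounds compares $O(N)$ pairs of affine functions of $\alpha$. A binary search among their crossing points uses $O(\log N)$ numerical evaluations and shrinks the interval so that all these comparisons have fixed outcomes. At the end $x(\alpha)$ is affine on the interval. Solving linear inequalities in $\alpha$ then gives $\alpha^*$ or shows that no value is good. ∎

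We fix to zero and delete the variables with $U_i=0$, so that $U>0$.

### 2.1 Reduction to a bounded violation function

The violation of a row can range over arbitrarily many orders of magnitude. We now replace it by a measure whose range depends only on $m$, $d$ and $\omega$. Put

$$\eta=\frac{\omega}{8m^2},\qquad B=(2m/\eta)^{d+1}.$$

Let $s_j=C_jU-b_j-U_{h(j)}\ge0$ be the slack of row $j$ at $U$. In terms of the deficit $\xi=U-x$, row $j$ reads

$$C_j\xi\le s_j+\xi_{h(j)}. \tag{2}$$

Following the arcs of the dependency graph, define

$$\sigma_i=\min\big(\{U_i\}\cup\{(s_j+\sigma_{h(j)})/C_{ji}: C_{ji}>0\}\big).$$

By (2) and induction, every feasible $x\le U$ has $0\le\xi\le\sigma$. The definition also gives

$$C_j\sigma\le m(s_j+\sigma_{h(j)}). \tag{3}$$

Call row $j$ *detached* if $\sigma_{h(j)}\le\eta s_j$. This includes all headless rows. Call variable $i$ *pinned* if $\sigma_i\le\eta U_i$. For $w\ge0$, define $\xi_i(w)$ recursively as the maximum of

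- $0$;
- $U_i-w_i$, if $i$ is not pinned;
- $C_j\xi(w)-s_j$, for each row $j$ with head $i$ that is not detached.

The *tests* at $w$ are the numbers

$$\frac{\xi_i(w)}{U_i}\ \ (\text{all } i),\qquad \frac{C_j\xi(w)}{s_j}\ \ (j\text{ detached},\ s_j>0),\qquad 2-\frac{w_i}{U_i}\ \ (i\text{ pinned}).$$

Let $f(w)=\max\{0,\ (\text{largest test})-1+\eta\}$. This function is convex and non-increasing.

**Lemma 2.**

*(i) $0\le f(w)\le B$ for all $w\ge0$.*

*(ii) If $f(w)\le\eta$, then $x=U-\xi(w)$ is feasible and $x\le w$.*

*(iii) Some $w^*$ satisfies $0\le w^*\le 2U$, $f(w^*)=0$ and $\mathrm{cost}(w^*)\le(1+\omega/4)\mathrm{OPT}$.*

*Proof.* (i) We claim that $\xi_i(w)\le(2m/\eta)^r\sigma_i$ if every path from $i$ has at most $r$ variables. If $i$ is not pinned, then $U_i-w_i<\sigma_i/\eta$. If row $j$ has head $i$ and is not detached, then $s_j<\sigma_i/\eta$. By induction and (3),

$$C_j\xi(w)\le(2m/\eta)^{r-1}m(s_j+\sigma_i)\le(2m/\eta)^r\sigma_i .$$

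This proves the claim. For a detached row, the claim and (3) give

$$C_j\xi(w)\le(2m/\eta)^d\,m(1+\eta)s_j\le Bs_j. \tag{4}$$

As $\sigma\le U$, every test is at most $B$.

(ii) All tests are at most $1$, so $x\ge0$. A detached row has $C_j\xi(w)\le s_j$, by its test if $s_j>0$ and by (4) if $s_j=0$. The other rows satisfy (2) by the definition of $\xi(w)$. If $i$ is not pinned, that definition gives $x_i\le w_i$. If $i$ is pinned, its test gives $w_i\ge U_i\ge x_i$.

(iii) Let $x^*$ be optimal, and put $\xi^*=U-x^*$ and $w^*=x^*+2\eta U$. Then $w^*\le2U$, and the cost bound follows from Lemma 1. By induction $\xi(w^*)\le(1-2\eta)\xi^*$, because

$$U_i-w_i^*=\xi_i^*-2\eta U_i\le(1-2\eta)\xi_i^*$$

and, for a row $j$ with head $i$,

$$C_j\xi(w^*)-s_j\le(1-2\eta)(s_j+\xi_i^*)-s_j\le(1-2\eta)\xi^*_i .$$

So tests of the first kind are at most $1-2\eta$, and those of the second kind are at most $(1-2\eta)(1+\eta)\le1-\eta$. A pinned variable has $w_i^*\ge U_i-\sigma_i+2\eta U_i\ge(1+\eta)U_i$, so its test is at most $1-\eta$. Hence $f(w^*)=0$. ∎

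## 3 The refinement algorithm

This section applies to any convex, non-increasing $f:\mathbb R^m_+\to[0,B]$, any convex $W\subseteq\mathbb R^m_+$ containing $0$, and any $\eta\in(0,B)$. Put

$$L=\lceil\log_2(B/\eta)\rceil,\qquad\gamma=\frac{\omega}{8L},\qquad\lambda_k=(1-\gamma)^{-k}.$$

Given $w$, write $e_k=f(\lambda_kw)$. If $e_L>0$, then $e_0\ge\dots\ge e_L>0$, and we can define

$$H(\Delta)=\min_{1\le k\le L}\ \frac{e_{k-1}-f(\lambda_{k-1}w+\gamma\lambda_k\Delta)}{e_{k-1}-(1-\gamma)e_k}. \tag{5}$$

The algorithm uses an oracle that returns

$$\Delta\in W\quad\text{with}\quad H(\Delta)\ge(1-\gamma/4)\sup\nolimits_W H. \tag{6}$$

| | | |
|---|---|---|
| (1) | $w:=0$ | |
| (2) | While $f(\lambda_Lw)>\eta$ | |
| (3) | $\quad$ Find $\Delta$ satisfying (6) | {oracle call} |
| (4) | $\quad w:=(1-\gamma)w+\gamma\Delta$ | {$w$ stays in $W$} |
| (5) | Output $\lambda_Lw$ | {$\lambda_L\le\exp(\omega/4)$} |

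**Fig. 1.** The refinement algorithm

**Theorem 3.** *If $f(w^*)=0$ for some $w^*\in W$, the algorithm in Figure 1 stops after at most $\lceil2L/\gamma\rceil$ oracle calls.*

*Proof.* Consider one iteration. Since $\lambda_{k-1}=(1-\gamma)\lambda_k$ and $f(\lambda_kw^*)=0$, convexity gives

$$f(\lambda_{k-1}w+\gamma\lambda_kw^*)\le(1-\gamma)e_k .$$

Thus $H(w^*)\ge1$, and the oracle returns $\Delta$ with $H(\Delta)\ge1-\gamma/4$. The new value of $e_k$ is $e_k'=f(\lambda_{k-1}w+\gamma\lambda_k\Delta)$. By (5), for $1\le k\le L$,

$$e_k'\le e_{k-1}-(1-\gamma/4)\big(e_{k-1}-(1-\gamma)e_k\big)\le(1-\gamma)e_k+\tfrac\gamma4\,e_{k-1}.$$

Let $E=\max_{1\le k\le L}2^ke_k$. While the loop continues, $E>2^L\eta\ge B\ge e_0$. Therefore

$$2^ke_k'\le(1-\gamma)E+\tfrac\gamma2\,2^{k-1}e_{k-1}\le(1-\gamma/2)E .$$

Initially $E\le2^LB$. After $\lceil 2L/\gamma\rceil$ iterations we would have $E\le B$, so the loop has ended by then. ∎

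## 4 Implementing the oracle

A *circuit* is a sequence of gates. Each gate outputs the minimum of one or more *terms*. A term is a constant plus a non-negative linear combination of inputs and earlier gates. The *size* counts terms and non-zero coefficients, and the *depth* is the largest number of gates on a path. A circuit is *non-negative* if all its constants are non-negative.

**Lemma 3.** *For the function $f$ of Section 2.1, $H$ is computed by a non-negative circuit of size $O(NL)$ and depth at most $d+2$.*

*Proof.* With a gate for each $-\xi_i$ and one output gate, $-f$ is a circuit of size $O(N)$ and depth at most $d+1$. Evaluate it at a point $\bar w$. Replace the constant of each term by the value of that term minus the value of its gate. The new constants are non-negative. By induction, on input $y$ each new gate outputs the increase of the old gate from $\bar w$ to $\bar w+y$. So the new circuit computes $f(\bar w)-f(\bar w+y)$. Do this for $\bar w=\lambda_{k-1}w$ and $y=\gamma\lambda_k\Delta$, for each $k$, and add one gate for the minimum in (5). ∎

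The rest of this section proves the following lemma. Its notation is local.

**Lemma 4.** *Let $H$ be a non-negative circuit of depth $D$. Let $W=\{\Delta\ge0\mid Q\Delta\le\mathbf 1\}$, where $Q\ge0$ has no zero column, and let $S$ be the total size of $H$ and $Q$. For $\epsilon\in(0,1/2]$, we can find $\Delta\in W$ with $H(\Delta)\ge(1-\epsilon)\max_WH$. This takes $O(S\epsilon^{-2}D^4\log^3(S/\epsilon))$ operations, or parallel time $(D\epsilon^{-1}\log S)^{O(D)}$ on $S$ processors.*

### 4.1 A symmetric form of the LP and its dual

By induction, a gate that vanishes at $\Delta=\mathbf 1$ vanishes identically. Delete these gates. If the output gate is among them, return $\Delta=0$.

Otherwise consider an LP with non-negative variables $\Delta$, $\nu$, and one variable per gate. It minimizes $\nu$ subject to three kinds of rows:

- the output gate is at least $1$;
- each gate is at most each of its terms, with the constant multiplied by $\nu$;
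- $Q\Delta\le\nu\mathbf 1$.

Any feasible solution has $\nu>0$, $\Delta/\nu\in W$ and $H(\Delta/\nu)\ge1/\nu$. By scaling a maximizer of $H$, the optimum is $\nu^*=1/\max_WH$. It thus suffices to approximate this LP within $\exp(\epsilon)$.

Write the LP as $\min\{\tilde c^\top x\mid\tilde Ax\ge\tilde b,\ x\ge0\}$, where $\tilde b,\tilde c\ge0$. Form a graph on its rows and columns, called *inner* vertices, and two further vertices $s,t$. The arcs are

- $s\to j$ of weight $\tilde b_j$, and $i\to t$ of weight $\tilde c_i$;
- $j\to i$ of weight $\tilde A_{ji}$, and $i\to j$ of weight $-\tilde A_{ji}$,

each present only if its weight is positive. Let $M_{uv}$ denote the weights. The graph is acyclic, and every vertex except $t$ has an outgoing arc. Let $\mathrm{lev}(v)$ be the length of a longest path ending at $v$, and let $\ell=\mathrm{lev}(t)=O(D)$. Enlarging $S$ by a constant factor, we assume it bounds the numbers of vertices and arcs.

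For a vector $z$ on the vertices, put

$$G_v(z)=\sum_uM_{uv}z_u,\qquad K_v(z)=\sum_uM_{vu}z_u .$$

Call $z\ge0$ a *feasible pair* if $z_s=z_t=1$ and $G_v(z)\le K_v(z)$ for all inner $v$. This says exactly that its column part is primal feasible and its row part is dual feasible. Their objective values are $G_t(z)$ and $K_s(z)$. For any $z,z'$, summing over all vertices,

$$\sum_vz_vG_v(z')=\sum_vz'_vK_v(z). \tag{7}$$

**Lemma 5.** *Let $R=(3S)^{2\ell+2}$. We can rescale the rows, columns and objective so that*

$$\sum_{u,v} M_{uv}\le1,\qquad K_s(\mathbf 1)\ge1/R,\qquad K_v(\mathbf 1)-G_v(\mathbf 1)\ge1/R\ \text{ for all inner }v .$$

*Proof.* Put $z_s=z_t=1$. In decreasing order of level, set $z_j=\min_{j\to i}K_i/(2SM_{ji})$ for each row $j$, and let $i(j)$ attain the minimum. These values are positive, so $\beta=K_s>0$. Then, in increasing order of level, set for each column $i$

$$z_i=\beta/K_i+2\sum_{j:\,i(j)=i}G_j/M_{ji}.$$

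Now $G_v\le K_v/2$ for all inner $v$. Also $z_iK_i\ge\beta$ for columns, and $z_jK_j\ge z_{i(j)}K_{i(j)}/(2S)\ge\beta/(2S)$ for rows. Hence $z_v(K_v-G_v)\ge\beta/(4S)$.

In the other direction,

$$z_iK_i=\beta+4S\sum_{j:\,i(j)=i}z_jG_j\le\beta+4S\Big(\beta+\sum_{i'}z_{i'}K_{i'}\Big),$$

where $i'$ ranges over the columns of lower level. By induction $z_iK_i\le(3S)^{2\ell}\beta$. Every arc leaves $s$ or meets a column, so $M_{uv}z_uz_v\le(3S)^{2\ell}\beta$. Replace $M_{uv}$ by $M_{uv}z_uz_v/(S(3S)^{2\ell}\beta)$. ∎

From now on we use the rescaled LP, whose optimum satisfies $1/R\le\nu^*\le1$. Put $\kappa=\epsilon/(7\ell)$ and $\theta=1+\kappa$, so that $\theta^{3\ell}\le2$. Write $\rho_v=G_v/K_v$.

**Lemma 6.** *Suppose $z>0$, $z_s=z_t=\tau$, and $\rho_v(z)\le\theta^5$ for all inner $v$. Then we can compute a feasible pair $\hat z$ with $G_t(\hat z)\le\theta^{3\ell}G_t(z)/\tau$. Moreover,*

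$$K_s(z)\le\theta^{3\ell}\tau\nu^*\qquad\text{and}\qquad\max_vz_v\le R(4G_t(z)+2\tau).$$

*Proof.* Let $\hat z_v=\theta^{3\,\mathrm{lev}(v)}z_v/\tau$ for $s$ and the columns. Let $\hat z_v=\theta^{3\,\mathrm{lev}(v)-3\ell}z_v/\tau$ for $t$ and the rows. All neighbours of an inner vertex lie in the same one of these two groups. The levels of its in-neighbours and out-neighbours differ by at least $2$. So $\rho_v(\hat z)\le\theta^{-6}\rho_v(z)\le1$, and $\hat z$ is a feasible pair.

The bound on $G_t(\hat z)$ is immediate, and the bound on $K_s(z)$ follows from weak duality. By (7),

$$\sum_v\hat z_v\big(K_v(\mathbf 1)-G_v(\mathbf 1)\big)=\sum_v\big(G_v(\hat z)-K_v(\hat z)\big)\le G_t(\hat z).$$

Lemma 5 now gives $\hat z_v\le R(G_t(\hat z)+1)$. Since $z_v\le2\tau\hat z_v$, the last bound follows. ∎

### 4.2 Growing a primal and a dual solution

Let $\Lambda=3R/\kappa$. Let $p$ be the least power of two with $p\ge1/\kappa$ and $\theta^p\ge60pR\Lambda$. Then $p=O(\kappa^{-1}\log(R/\kappa))$. For inner $v$, define $\psi_v(z)=(\theta^{-4}\rho_v(z))^p$.

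We let $z$ grow from $z=\mathbf 1$ as the time $\tau$ runs from $1$ to $\Lambda$. The rates $r_v=\dot z_v$ are piecewise constant and satisfy

$$r_s=r_t=1,\qquad \theta^{-1}\psi_v(z)\le r_v\le\theta\,\psi_v(z)\ \text{ for inner } v. \tag{8}$$

**Lemma 7.** *Throughout any such process, $\rho_v\le\theta^5$ for inner $v$, $\max_v z_v\le30R\Lambda$, and $G_t(z)\le K_s(z)+3$.*

*Proof.* Sums in this proof run over inner vertices. Let $\Phi=\frac1p\sum_v\psi_vG_v$. Then

$$\dot\Phi=\sum_v\psi_v\big((1+1/p)\dot G_v-\rho_v\dot K_v\big).$$

We have $(1+1/p)\psi_v\le\theta^2r_v$. Put $\zeta=\theta^{1-p}\le1/(30R\Lambda)$. If $\rho_v\ge\theta^3$, then $\rho_v\psi_v\ge\theta^2r_v$. Otherwise $r_v\le\zeta$. In both cases $\rho_v\psi_v\ge\theta^2(r_v-\zeta)$. Using (7) with $z=z'=r$,

$$\theta^{-2}\dot\Phi\le\sum_vr_v\big(G_v(r)-K_v(r)\big)+\zeta\sum_v\dot K_v=\dot K_s-\dot G_t+\zeta\sum_v\dot K_v .$$

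Consider the longest initial period on which the first two claimed bounds hold. On this period $\zeta\sum_vK_v\le1$. Initially $\Phi\le1$ and $G_t\le1$. Integration therefore gives

$$\theta^{-2}\Phi+G_t\le K_s+3 .$$

By Lemma 6, the right side is at most $5\Lambda$. Hence $\Phi\le10\Lambda$ and, by Lemma 6 again, $\max_vz_v\le22R\Lambda$. If some $\rho_v$ equalled $\theta^5$, we would have $G_v\ge K_v\ge1/R$ and so $\Phi\ge\theta^p/(pR)>10\Lambda$. Thus both bounds are strict throughout the period, and by continuity it covers the whole process. ∎

At time $\Lambda$, Lemmas 6 and 7 yield a feasible pair with

$$G_t(\hat z)\le\theta^{3\ell}\big(\theta^{3\ell}\nu^*+\kappa/R\big)\le\theta^{6\ell+1}\nu^*\le\exp(\epsilon)\,\nu^* ,$$

as required.

### 4.3 Simulating the process

Let $\delta=\kappa/(2p)$. We keep a *recorded* vector $\tilde z$ with $\tilde z\le z\le(1+\delta)\tilde z$, and use the rates $r_v=\psi_v(\tilde z)$. These satisfy (8), because $(1+\delta)^p\le\theta$.

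**Sequential implementation.** A heap stores the time at which each $z_u$ will reach $(1+\delta)\tilde z_u$. At that time we record $z_u$. For each neighbour $v$ of $u$, we update $z_v$, $G_v(\tilde z)$, $K_v(\tilde z)$, $r_v$ and the heap. This costs $O(\log(Sp))$ per neighbour. By Lemma 7, each vertex is recorded

$$O(\delta^{-1}\log(R\Lambda))=O(\epsilon^{-2}D^4\log^2(S/\epsilon))$$

times. This gives the sequential bound in Lemma 4.

**Parallel implementation.** In each round we record all of $z$. We then advance until some coordinate has grown by the factor $1+\delta$, or until $\tau=\Lambda$. A round takes time $O(\log(Sp))$.

**Lemma 8.** *At all times, $\tau r_v/z_v\le(4p)^{\mathrm{lev}(v)}$.*

*Proof.* This is clear for $s$ and $t$, and for inner vertices of level $0$, whose rate is zero. Suppose that all in-neighbours $u$ of an inner vertex $v$ satisfy $\tau r_u/z_u\le a$, where $a\ge1$. For $\tau'\le\tau$ we get $G_v(\tau')\ge G_v(\tau)(\tau'/\tau)^a$ and $K_v(\tau')\le K_v(\tau)$. So $\psi_v(\tau')\ge\psi_v(\tau)(\tau'/\tau)^{pa}$. In particular, $\psi_v(\tau)\tau^{-pa}\le\psi_v(1)\le1$. Hence

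$$\theta z_v(\tau)\ge1+\int_1^\tau\psi_v(\tau')\,d\tau'\ge1+\psi_v(\tau)\,\frac{\tau-\tau^{-pa}}{pa+1}\ge\frac{\tau\,\psi_v(\tau)}{pa+1}.$$

Therefore $\tau r_v/z_v\le\theta^2(pa+1)\le4pa$. ∎

Every round except the last thus multiplies $\tau$ by at least $(1+\delta)^{(4p)^{-\ell}}$. The number of rounds is $O((4p)^\ell\delta^{-1}\log\Lambda)=(D\epsilon^{-1}\log S)^{O(D)}$. The preprocessing takes $O(\ell)$ passes over the graph. This completes the proof of Lemma 4.

## 5 Algorithm for solving (1)

Apply Lemma 1 and construct $f$ as in Section 2.1. For a budget $\Gamma>0$, run the algorithm of Figure 1 with

$$W=\{w\mid 0\le w\le2U,\ Pw\le\Gamma\mathbf 1\},$$

implementing the oracle by Lemmas 3 and 4 with $\epsilon=\gamma/4$. Call the run *successful* if it stops within $\lceil2L/\gamma\rceil$ oracle calls, and abandon it otherwise.

**Feasibility and near-optimality.** By Lemma 2(ii), a successful run yields a strictly feasible $x$ of cost at most $\exp(\omega/4)\Gamma$. By Lemma 2(iii) and Theorem 3, every run with $\Gamma\ge(1+\omega/4)\mathrm{OPT}$ is successful.

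Consider the budgets $\alpha^*(1+\omega/4)^r$ for $r=0,1,\dots$, up to the first that exceeds $2m\alpha^*$. The last of these succeeds. Bisection finds a successful budget that is either the first one or directly follows an unsuccessful one. This budget is at most $(1+\omega/4)^2\mathrm{OPT}$. The resulting cost is at most $\exp(3\omega/4)\mathrm{OPT}\le(1+\omega)\mathrm{OPT}$.

**Running time.** We have $L=O(d\log(N/\omega))$. There are $O(\log(N/\omega))$ runs, each with $O(L^2/\omega)$ oracle calls. Each call has $S=O(NL)$, $D\le d+2$ and $1/\epsilon=O(L/\omega)$. Lemma 4 gives a total of

$$O\big(N\omega^{-3}L^5d^4\log^4(N/\omega)\big)$$

operations, or parallel time $(d\omega^{-1}\log N)^{O(d)}$. Using $N$ processors instead of $S$ costs a factor $O(L)$, which this bound absorbs. Theorem 1 follows.

## 6 A lower bound on the parallel time

Fix a language in P and an input of length $n$. We first recall a standard arithmetization, as in [18].

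**Lemma 9.** *There are $T_0=n^{O(1)}$ and $\mu=O(\log n)$ with the following property. For every prime $q$ and every $T\ge T_0$, there are polynomials $g_0,\dots,g_T$ over $\mathbb F_q$, in $\mu$ variables and of total degree at most $2\mu$, such that the input is accepted exactly when $g_T(0)=1$, and*

$$g_{t+1}(a)=\varphi_t\big(a,\,g_t(a'),\,g_t(a'')\big).$$

*The points $a',a''$ depend only on $t$ and $a$. These points, $\varphi_t$ and $g_0$ are computable in space $O(\mu\log q+\log T)$.*

*Proof.* Take a logspace-uniform layered NAND circuit for the language, of polynomial depth and of width $2^{\mu/3}$. Let its output be gate $0$ of the last layer. Let $V_i$ be the multilinear extension of the values in layer $i$, and $E_i$ that of the wiring predicate between layers $i$ and $i+1$. Then

$$V_{i+1}(X)=\sum_{Y,Z\in\{0,1\}^{\mu/3}}E_i(X,Y,Z)\big(1-V_i(Y)V_i(Z)\big).$$

After $V_i$, list the summand, and then the polynomials obtained by summing out one variable at a time, ending with $V_{i+1}$. Each polynomial is determined by two values of its predecessor. Pad the list by repeating its last member. Both $V_0$ and $E_i$ can be evaluated by summing over the Boolean cube. ∎

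### 6.1 The hard instances

Choose integers $\beta\ge2$ and $k\ge1$ with $T=\beta^k\ge T_0$, and a prime $q>2$. A *claim* at index $t$ is a pair $(a_t,y_t)$. It is *true* if $g_t(a_t)=y_t$.

Start with the interval $[0,T]$. The claim at $0$ is $(a_0,g_0(a_0))$ for a uniform $a_0\in\mathbb F_q^\mu$, and the claim at $T$ is $(0,1)$. In round $r=1,\dots,k$:

1. Cut the current interval into $\beta$ equal parts.
2. Draw a tuple $\mathbf a_r$ of independent uniform points, one for each new endpoint.
3. Attach a tuple $\mathbf y_r$ of values to form claims, and pass to one part $i_r$.

This ends in an interval $[t,t+1]$, and $t$ determines $i_1,\dots,i_k$. Let $\mathcal C$ be the list of all claims made, except the one at $t$.

Let $a',a''$ be the points that Lemma 9 associates with $t$ and $a_{t+1}$. For $v\in\mathbb F_q^\mu$, put

$$\chi_v(X)=(1-X)a'+Xa''+X(X-1)v .$$

Draw $\tau$ uniformly from $\mathbb F_q\setminus\{0,1\}$, and let $v$ be the unique vector with $\chi_v(\tau)=a_t$. A univariate polynomial $h$ of degree at most $4\mu$ *passes* if

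$$h(\tau)=y_t\qquad\text{and}\qquad\varphi_t(a_{t+1},h(0),h(1))=y_{t+1}.$$

Introduce a variable $w[t,\mathcal C,v,h]\ge0$ for each possible index, and define

$$F(w)=\mathbb E_{a_0}\ \mathbb E_{\mathbf a_1}\sum_{\mathbf y_1}\min_{i_1}\ \cdots\ \mathbb E_{\mathbf a_k}\sum_{\mathbf y_k}\min_{i_k}\ \mathbb E_\tau\sum_{h\text{ passes}}w[t,\mathcal C,v,h].$$

Every variable has cost $\pi=q^{-\mu(k(\beta-1)+1)}$, which is the probability of any one outcome of the random points. The problem is to minimize the cost subject to $F(w)\ge1$.

Give each minimum in this formula a variable of cost zero, bounded above by each of its arguments. This yields an instance of (1) with $b\ge0$ and depth at most $k+1$. It has $\log N=O(k\beta\mu\log q)$, its entries have $O(\log N)$ bits, and it can be generated in space $O(k\beta\mu\log q)$.

**Lemma 10.** *If the input is accepted, then $\mathrm{OPT}\le T$. Otherwise $\mathrm{OPT}\ge(q-2)/(4\mu)$.*

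*Proof.* Suppose the input is accepted. Set $w[t,\mathcal C,v,h]=1$ if all claims in $\mathcal C$ are true and $h=g_t\circ\chi_v$, and set all other variables to $0$. For each $t$ exactly $1/\pi$ variables equal $1$, so the cost is $T$. When all claims are true, $g_t\circ\chi_v$ passes. Keeping only the true tuple in each sum over $\mathbf y_r$ shows that $F(w)\ge1$.

Now suppose the input is rejected, and let $w\ge0$ be arbitrary. The initial interval has a true claim at its left end and a false claim at its right end. Any such interval has a part with the same property. Bound each minimum by the sum over these parts. This bounds $F(w)$ by a linear form in $w$, which involves only outcomes where the claim at $t$ is true and the claim at $t+1$ is false.

Fix a variable $w[t,\mathcal C,v,h]$ that occurs in this form. We have $h\ne g_t\circ\chi_v$, since otherwise $h$ could pass only with a true claim at $t+1$. An outcome that contributes to this variable is determined by $\tau$, because $a_t=\chi_v(\tau)$ and $y_t=g_t(a_t)$. It contributes $\pi/(q-2)$, and only if $h(\tau)=g_t(\chi_v(\tau))$. This equation has at most $4\mu$ solutions. Therefore $F(w)\le\frac{4\mu}{q-2}\,\mathrm{cost}(w)$. ∎

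### 6.2 Proof of Theorem 2

We run the assumed algorithm on the instance above, regenerating its bits whenever they are needed.

For (a), let $T_0\le n^c$. Fix $k$, take $\beta=\lceil T_0^{1/k}\rceil$, and take the least prime $q>8\mu T+2$. The gap in Lemma 10 exceeds $2$. The language is then decided in space

$$O\big((n^{c/k}\log^2n)^{e(k+1)+1}\big).$$

A suitable choice of $k$ makes this $O(n^\delta)$.

For (b), take $\beta=2$ and $k=\lceil\log_2T_0\rceil$. Take a prime $q$ with $\log q=\Theta(\log^an)$, for a constant $a>\max\{2,2/\delta\}$. The depth is at most $\log_2N$, and $\log N=O(\log^{a+2}n)$. For large $n$ the gap is at least $\sqrt q$, which exceeds $2^{(\log N)^{1-\delta}}$. The language is then decided in polylogarithmic space. ∎

## 7 Conclusion

For explicit acyclic LPs with one negative entry per row, strict feasibility can be had in nearly linear time whenever the depth is polylogarithmic. For fixed depth and accuracy the parallel time is polylogarithmic, and its exponent must grow linearly with the depth unless P has subpolynomial space algorithms.

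The lower bound also limits Lagrangian relaxation itself. The function $F$ of Section 6 is a minimum of non-negative linear forms. So $F(w)\ge1$ is an implicit pure covering system, and its most-violated constraint is found by evaluating a shallow formula. A scheme that approximated all implicit covering LPs in polylogarithmically many efficient parallel rounds of oracle calls would therefore put P in polylogarithmic space.

Our algorithm does not treat cyclic dependencies or implicit constraints, and we have not optimized its dependence on $\omega$. It remains open whether the dependence on $d$ can be removed from the sequential bound.
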